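# Tight Pass, Memory and Cost Trade-offs for Streaming Submodular Cover with Revenue Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revenue Threshold is the case of Minimum cost Submodular Cover (MSC) whose utility is a sum of concave powers of nonnegative additive functions. We determine its streaming approximability when all exponents lie in $[a,1]$ for a fixed $a\in(0,1)$. Let $q=(2-a)/(1-a)$. With $p$ passes and sublinear memory, the optimal cost ratio for reaching a $1-\epsilon$ fraction of the threshold is $\Theta(\epsilon^{-1/(q^p-1)})$, with constants depending only on $a$. Given the range of the costs and a bound $k$ on the size of an optimal solution, a deterministic algorithm attains this ratio while storing $\tilde O(pk\epsilon^{-(1-a)})$ elements. For fixed $p$ and $\epsilon$, beating it by a large enough constant factor requires $\Omega(n)$ bits on $n$ elements, even with randomization and unit costs. We also give matching ratios for smaller memory. On polynomially bounded integer instances, $\Theta(\log\log n)$ passes are necessary and sufficient to meet the threshold exactly at a constant cost ratio in small memory.

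**Keywords:** Submodular Cover, Revenue Threshold, Streaming Algorithm, Lower Bound

## 1 Introduction

An instance of MSC consists of a ground set $V$ of size $n$, a monotone submodular function $f$, positive additive costs $c$, and a threshold $0<T\le f(V)$. The task is to find a cheapest set of value at least $T$. Tran, Pham, Trung and Nguyen [12] give a streaming algorithm with a stated $(1/\epsilon,1-\epsilon)$-bicriteria guarantee, using $O(\epsilon^{-1}\log(n/\epsilon))$ passes and $O(n)$ memory. They apply it to Coverage Threshold and to Revenue Threshold, whose utility is

$$f(S)=\sum_{u}\Big(\sum_{e\in S}w_{ue}\Big)^{a_u}.$$

They ask how much further the cost can be reduced.

For set cover, the best $p$-pass semi-streaming ratio is of order $\epsilon^{-1/p}$ when $p$ is fixed and the universe is large [4]. This does not settle the question for revenue. A covered item is worth nothing afterwards, whereas a user's revenue never saturates. We show that this difference changes the role of passes: the exponent of $1/\epsilon$ falls geometrically with $p$.

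Fix $a\in(0,1)$, assume $a_u\in[a,1]$ for every user, and put $q=(2-a)/(1-a)$. **The contributions** are the following.

- **A lower bound.** Any ratio below a constant multiple of $\epsilon^{-1/(q^p-1)}$ requires $\Omega(n/(2^pp^3))$ bits, once $n$ is large in terms of $p$ and $\epsilon$. This holds for randomized algorithms, unit costs and a single exponent $a$. The hard instances are directed networks.
- **A matching algorithm.** Given the cost range and a bound $k$ on the size of an optimal solution, a deterministic algorithm attains the ratio $O(\epsilon^{-1/(q^p-1)})$. For square roots, one, two and three passes give $\epsilon^{-1/2}$, $\epsilon^{-1/8}$ and $\epsilon^{-1/26}$. Theorems 1 and 2 give matching ratios for smaller memory as well.
- **The number of passes.** Suppose that weights and costs are polynomially bounded integers and that there are polynomially many users. Then $O(\log\log n)$ passes and $k\,\mathrm{polylog}\,n$ stored elements give a constant ratio with $f(S)\ge T$ exactly. With $n^{1-\delta}$ bits, for any fixed $\delta>0$, $\Omega(\log\log n)$ passes are necessary.

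The restriction $a_u\ge a$ matters, because our constants are exponential in $1/a$. The experiments in [12] draw the exponents from all of $(0,1)$.

Both bounds rest on one observation. An element can be made to look useless only by a much heavier set, and that set has a large value of its own. The algorithm exploits this surplus: if it makes little progress in a pass, its stored elements already contain a cheap solution. The lower bound builds a chain of increasingly heavy elements that pays the least possible surplus at each step.

**Organization.** Section 2 discusses earlier results and Section 3 fixes the model. Section 4 gives the algorithm. Section 5 proves the lower bound and derives the consequences above. Section 6 concludes.

## 2 Related Works

Wolsey [13] proved the logarithmic guarantee of the greedy algorithm for MSC. For unit costs, Norouzi-Fard et al. [11] obtained a one-pass $(2/\epsilon,1-\epsilon)$-approximation. They also proved a multi-pass lower bound for exact cover, using coverage functions. Crawford [5] treated general costs and non-monotone utilities. Our passes use the density threshold rule found in these streaming algorithms and in [2,12].

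The closest lower bounds concern set cover. Extending Emek and Rosén [6], Chakrabarti and Wirth [4] showed that the optimal semi-streaming ratio for partial cover of $N$ items is $\Theta_p(\min\{N^{1/(p+1)},\epsilon^{-1/p}\})$. Assadi and Sundaresan [1] obtained a nearly optimal space, pass and approximation trade-off for full cover.

We borrow from [4] the encoding of a pointer as a set with a hole. We borrow from [1] the use of independent random sets in the layers of a pointer chasing instance. The new part of our construction is the choice of weights and densities, which must suppress gains that never become zero.

Sums of concave powers are standard objectives in streaming and large-scale maximization [8,9]. Barman, Fawzi and Fermé [3] determined offline maximization ratios for concave coverage. We know of no earlier streaming bound for cover that exploits the exponent. The structural property we use is a form of the reverse Minkowski inequality. For set functions, such a property is called a lower estimate [7].

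## 3 Preliminaries

Write $f(X|Z)=f(X\cup Z)-f(Z)$. This quantity is subadditive in $X$ and non-increasing in $Z$. Let $O$ be an optimal solution and $\mathsf{opt}=c(O)$. Throughout,

$$r=\frac1a,\qquad b=\frac1{1-a}=\frac r{r-1},\qquad q=b+1,\qquad g=r^24^r .$$

Hidden constants may depend on $a$, but not on $p$ or $\epsilon\in(0,1)$. The notation $\tilde O$ hides logarithms of $k$, $1/\epsilon$ and $c_{max}/c_{min}$.

A *revenue function* is $f(S)=\sum_u w_u(S)^{a_u}$, where $w_u(S)=\sum_{e\in S}w_{ue}$, $w_{ue}\ge0$ and $a_u\in[a,1]$. The weights need not be symmetric. Adding the users to $V$ as elements of zero weight gives the network form of [12] on a directed graph.

**Streaming algorithm.** A *$(\beta,1-\epsilon)$-algorithm for size $k$* meets both of the following requirements with probability at least $2/3$.

- It reports failure or returns $S\subseteq V$ with $f(S)\ge(1-\epsilon)T$.
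- If some optimal solution has at most $k$ elements, it returns a set of cost at most $\beta\,\mathsf{opt}$.

For $k=n$ this is the usual bicriteria guarantee.

Our algorithm only evaluates $f$ on stored elements and the arriving one. The lower bound allows more: each element arrives with all its weights, computation and randomness are free, and only the bits kept between arrivals are counted. The output is computed from the final memory state.

**The trade-off function.** For an integer $M\ge2$, which will measure memory, let

$$\Phi(x)=\min\{x,M\}\,x^b ,$$

and let $\Phi^p$ be its $p$-th iterate. On $[1,\infty)$, the function $\Phi^p(x)/x$ increases continuously from $1$ to infinity. Define $\rho=\rho(p,M,\epsilon)>1$ and $x_p<\dots<x_0$ by

$$x_p=\rho,\qquad x_{i-1}=\Phi(x_i),\qquad x_0=\rho/\epsilon .$$

Iterating $x^b\le\Phi(x)\le x^q$ and $M^{r-1}\Phi(x)\le(M^{r-1}x)^b$ gives

$$\epsilon^{-1/(q^p-1)}\le\rho\le\epsilon^{-1/(b^p-1)},\qquad (M^{r-1}\rho)^{b^p}\ge1/\epsilon. \tag{1}$$

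If $M\ge\epsilon^{-(1-a)}$, then $\rho=\epsilon^{-1/(q^p-1)}\le M$. Indeed, for this value of $\rho$ we have $\rho^{q^{p-1}}\le\epsilon^{-1/(q-1)}\le M$, so each of the $p$ applications of $\Phi$ is a $q$-th power.

**Lemma 1.** *For a revenue function and pairwise disjoint sets $X,Y,Z$,*

$$f(X|Z)^r\le r\,f(X|Y\cup Z)\,f(X\cup Y|Z)^{r-1}. \tag{2}$$

*Proof.* Fix a user $u$. Put $z=w_u(Z)$ and $\phi(t)=(z+t)^{a_u}-z^{a_u}$. For $0<\lambda\le1$, the inequality $z+\lambda s\ge\lambda(z+s)$ gives

$$\phi(\lambda t)=\int_0^t\lambda a_u(z+\lambda s)^{a_u-1}\,ds\le\lambda^{a_u}\phi(t)\le\lambda^a\phi(t).$$

Hence $\phi(x)^r+\phi(y)^r\le\phi(x+y)^r$ for all $x,y\ge0$. Take $x=w_u(X)$ and $y=w_u(Y)$, and sum the vectors $(\phi(x),\phi(y))$ over the users. The triangle inequality in $\ell_r$ yields

$$f(X|Z)^r+f(Y|Z)^r\le f(X\cup Y|Z)^r.$$

Finally apply $s^r-t^r\le r(s-t)s^{r-1}$ with $s=f(X\cup Y|Z)$ and $t=f(Y|Z)$. ∎

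## 4 Proposed Algorithm

The results of this section use only monotonicity, submodularity, $f(\emptyset)=0$ and (2).

**Algorithm description.** The algorithm is given $k$ and bounds $c_{min},c_{max}$ on the costs. It performs one run for each guess $B=2^jc_{min}$, where $0\le j\le\lceil\log_2(kc_{max}/c_{min})\rceil$. The runs share their passes, and the cheapest returned set is the output.

A run ignores elements of cost above $B$. It uses the modified costs

$$\hat c(e)=\tfrac12\big(c(e)/B+1/k\big)\le1,$$

which satisfy $c(X)\le2B\hat c(X)$ and $|X|\le2k\hat c(X)$. Put

$$C=64g,\qquad \Gamma=\{2^{1-j}T/g:\ 0\le j\le\lceil\log_2(2/\epsilon)\rceil\}.$$

The *greedy order* of a set $P$ repeatedly appends the remaining element of largest density $f(e|G)/\hat c(e)$, where $G$ is the current prefix. Each pass adds elements to a pool. The next pass measures gains against a short greedy prefix of that pool.

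**Algorithm 1** (one run, with guess $B$)

1. Set $P_0=S_0=\emptyset$.
2. For $i=1,\dots,p$:
   - Set $U_\theta=\emptyset$ for every $\theta\in\Gamma$.
   - Make a pass. For each $e$ with $c(e)\le B$, return $\{e\}$ if $f(e)\ge T$. Otherwise add $e$ to every $U_\theta$ for which $\hat c(U_\theta)\le CM+1$ and $f(e|S_{i-1}\cup U_\theta)\ge\theta\hat c(e)$.
   - Set $P_i=P_{i-1}\cup\bigcup_\theta U_\theta$.
   - Let $S_i$ be the shortest greedy prefix of $P_i$ with $\hat c(S_i)>g$, or $P_i$ if there is none.
3. Return the shortest greedy prefix of $P_p$ of value at least $(1-\epsilon)T$, or report failure if there is none.

**Theoretical Analysis.** Let $K=pkM\log(2/\epsilon)$ and $\Lambda=1+\lceil\log_2(kc_{max}/c_{min})\rceil$.

**Theorem 1.** *Suppose that $f$ is a revenue function and $\rho=\rho(p,M,\epsilon)\le M$. The algorithm*

- *is a deterministic $(512g^2\rho,\,1-\epsilon)$-algorithm for size $k$;*
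- *makes $p$ passes and stores $O(\Lambda K)$ elements;*
- *makes $O(\Lambda p(n\log(2/\epsilon)+K^2))$ queries.*

We first show that greedy reaches the full value of any set at a constant multiple of its cost.

**Lemma 2.** *Let $G$ be a greedy prefix of $P$, and let $Y\subseteq P$. If $f(G)<f(Y)$, then $\hat c(G)\le g\,\hat c(Y)$.*

*Proof.* Assume $G\ne\emptyset$, and let $\sigma$ be the density of its last element. Greedy densities do not increase, and $0<f(Y|G)\le\sigma\hat c(Y)$.

Put $I=G\cap Y$ and $y=f(Y|I)$. Then $f(G|I)<y$, so $f(G\cup Y|I)\le2y$. Applying (2) to $Y\setminus I$, $G\setminus I$, $I$ gives $y^r\le r\sigma\hat c(Y)(2y)^{r-1}$. Hence

$$f(G|I)\le r2^{r-1}\sigma\hat c(Y). \tag{3}$$

Choose a prefix $Z$ of $G$, possibly empty, that maximizes $\hat c(Z\cap Y)-\hat c(Z\setminus Y)$. The maximum is nonnegative, so $\hat c(Z)\le2\hat c(Y)$. We are done if $Z=G$. Otherwise split $G\setminus Z$ into $X'=(G\setminus Z)\cap Y$ and the remainder $X$. Put $s=f(G|Z)\ge\sigma\hat c(G\setminus Z)>0$.

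By the choice of $Z$, every initial segment of $G\setminus Z$ has at least as much cost in $X$ as in $X'$. Since densities do not increase, summation by parts shows that the greedy gains of the elements of $X$ total at least $s/2$. By submodularity, $f(X|Z)\ge s/2$.

Now (2), applied to $X,X',Z$, gives $f(X|Z\cup X')\ge s/(r2^r)$. As $I\subseteq Z\cup X'$,

$$f(G|I)\ge f(X|Z\cup X')\ge\frac{\sigma\hat c(G\setminus Z)}{r2^r}.$$

Together with (3), this gives $\hat c(G)\le(2+g/2)\hat c(Y)\le g\,\hat c(Y)$. ∎

**Lemma 3.** *Let $\rho\le M$, $|O|\le k$ and $\mathsf{opt}\le B$, and put $m=C\rho$. If the run reaches step 3, then at least one of the following holds:*

1. *$f(O|O\cap P_p)\le\epsilon T$;*
2. *some $Y\subseteq P_p$ has $\hat c(Y)\le m+2$ and $f(Y)\ge T$.*

*Proof.* Suppose that both fail. We have $\hat c(O)\le1$. Also $f(O)<2T$, because $O$ is inclusion-minimal and each of its elements has value below $T$. Define

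$$y_i=f(O|O\cap P_i),\qquad \Delta=y_p,\qquad \tau=\Delta/m .$$

Then $2T>y_0\ge\dots\ge y_p=\Delta>\epsilon T$.

*The pool adds little to $O$.* Let $X\subseteq P_p$ have $\hat c(X)\le m+1$, and put $Y=X\cup(O\cap P_p)$. Since alternative 2 fails, $f(Y)<f(O)$. Moreover $f(X\cup O)\le f(Y)+\Delta$. Therefore

$$f(X|O)\le\Delta\quad\text{whenever }X\subseteq P_p,\ \hat c(X)\le m+1. \tag{4}$$

Any $X\subseteq P_p$ splits into at most $1+\hat c(X)/m$ sets of this kind, so

$$f(X|O)\le\Delta+\tau\hat c(X). \tag{5}$$

*The start of a pass.* Fix $i\in\{1,\dots,p\}$ and write $Z=S_{i-1}$. Since $\hat c(Z)\le g+1\le m$, (4) gives $f(Z|O)\le\Delta$. We also have $f(Z)\ge f(O\cap P_{i-1})$, by monotonicity if $Z=P_{i-1}$ and by Lemma 2 otherwise. Thus

$$f(O|Z)=f(Z|O)+f(O)-f(Z)\le\Delta+y_{i-1}\le2y_{i-1}. \tag{6}$$

Choose $\theta\in\Gamma$ with $y_i/(2g)<\theta\le y_i/g$. Note that $\theta\ge32\tau$. Let $U$ be the set $U_\theta$ at the end of pass $i$, which is disjoint from $Z$. Put $X=U\setminus O$ and $\nu=\hat c(X)$.

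*The pass accepts many elements outside $O$.* We claim that

$$\nu\ge\min\{CM,\ y_i/\tau\}. \tag{7}$$

This is immediate if $\hat c(U)>CM+1$. Otherwise the cost test never failed. Every element of $O\setminus(Z\cup U)$ then failed the density test, so $f(O|Z\cup U)\le\theta$.

Put $I=O\cap P_i$, $A=(Z\cup U)\setminus O$ and $s=f(A\cup O|I)=y_i+f(A|O)$. Since $Z\cup U\subseteq I\cup A$, applying (2) to $O\setminus I$, $A$, $I$ gives

$$y_i^r\le r\theta s^{r-1}\le(r/g)\,y_i\,s^{r-1}.$$

As $g/r\ge4^{r-1}$, it follows that $s\ge4y_i$. By (4) and (5),

$$3y_i\le f(A|O)\le f(Z|O)+f(X|O)\le2\Delta+\tau\nu .$$

So $\tau\nu\ge y_i$, which proves (7). In particular $\nu\ge m$, and (5) gives $f(X|O)\le2\tau\nu$.

*Those elements can only be masked by a large value.* The acceptance rule and submodularity give $f(X|Z)\ge\theta\nu$. Put $s'=f(X\cup O|Z)$. By (6),

$$\theta\nu\le s'\le2y_{i-1}+2\tau\nu .$$

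Since $2\tau\nu\le\theta\nu/2\le s'/2$, we get $s'\le4y_{i-1}$. Applying (2) to $X$, $O\setminus Z$, $Z$ gives

$$(\theta\nu)^r\le2r\tau\nu\,(4y_{i-1})^{r-1}.$$

Using $2r\le4^r$ and $\theta>y_i/(2g)$, we rearrange this as

$$\frac{y_{i-1}}\tau\ \ge\ \frac\nu4\Big(\frac{y_i}{8g\tau}\Big)^b. \tag{8}$$

*Iteration.* If $y_i/\tau\ge Cx_i$, then (7) and (8) imply

$$y_{i-1}/\tau\ge\tfrac C4\min\{M,x_i\}(8x_i)^b\ge2Cx_{i-1}.$$

We start from $y_p/\tau=Cx_p$, so induction gives $y_0/\tau\ge2Cx_0=2m/\epsilon$. Hence $y_0\ge2\Delta/\epsilon>2T$, a contradiction. ∎

*Proof of Theorem 1.* **Approximation guarantee.** Every returned set has value at least $(1-\epsilon)T$. If $|O|\le k$, some guess satisfies $\mathsf{opt}\le B<2\,\mathsf{opt}$. If that run returns a singleton in step 2, its cost is at most $B$.

Otherwise, under either alternative of Lemma 3, the pool contains a set $Y$ with $\hat c(Y)\le m+2$ and $f(Y)\ge(1-\epsilon)T$. So step 3 returns a set $S$. Lemma 2, applied to $S$ without its last element, gives $\hat c(S)\le g(m+2)+1\le2gm$. Thus

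$$c(S)\le4gmB\le512g^2\rho\,\mathsf{opt}.$$

**Complexities.** Each $U_\theta$ has at most $2k(CM+2)$ elements, so each pool has $O(K)$ elements. In each run, a pass takes $O(n|\Gamma|)$ queries and a greedy order takes $O(K^2)$ queries. ∎

## 5 Lower Bound

**Theorem 2.** *Let $p\ge1$ and $M\ge2$ be integers, and let*

$$1\le\beta\le\frac{\rho(p,M,\epsilon)}{16\cdot32^r}.$$

*Every randomized $p$-pass $(\beta,1-\epsilon)$-algorithm for size $k\ge2^{p+1}$ uses at least $M/(18p^3)$ bits. This holds on revenue instances with*

- *unit costs, all exponents equal to $a$, and integer weights at most $\epsilon^{-r}$;*
- *at most $\epsilon^{-O(1)}\log M$ users;*
- *at most $2^{p+1}M+\epsilon^{-O(1)}\log M$ elements.*

The hypothesis forces $\rho\ge2$, so by (1) the quantity $2^{p+1}$ is polylogarithmic in $1/\epsilon$. Each element of a hard instance has an $O(\log n)$-bit name that determines its weights. Thus, for $k=2^{p+1}$ and $\rho\le M$, the ratios in Theorems 1 and 2 agree up to a constant, and the memory bounds agree up to polylogarithmic factors.

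### 5.1 Hard Instances

**Parameters.** Put $R_i=32^{-r}x_i$, so that $R_i\ge R_p\ge16\beta$. We have $\Phi(\lambda x)\le\lambda^b\Phi(x)$ for $\lambda\le1$, and $r(b-1)=b$. Hence $\Phi(R_i)\le32^{-b}R_{i-1}$.

For $1\le i\le p$, let $\ell_i=\lceil M/R_i\rceil$ and $\gamma_i=\ell_i/M$. Then

$$\frac1{\min\{M,R_i\}}\le\gamma_i\le\frac12,\qquad\frac{\ell_i-1}{M-1}\le\frac2{R_i}. \tag{9}$$

Define

$$H_p=1,\quad H_{i-1}=H_i\lceil(2R_i)^b\rceil,\quad \mu_0=1,\quad \mu_i=\gamma_1\cdots\gamma_i,\quad F_i=\mu_iH_i^a .$$

Using (9) and $ab=b-1$,

$$2\le\frac{F_{i-1}}{F_i}\le\min\{M,R_i\}\big(2(2R_i)^b\big)^a\le\frac{2^b\Phi(R_i)}{R_i}\le\frac{R_{i-1}}{16R_i}.$$

Since $R_0/R_p=1/\epsilon$, it follows that

$$\frac{F_i}{2^iR_i}\le\frac{F_p}{2^pR_p},\qquad 2^p\le\frac{F_0}{F_p}\le\frac1{16\epsilon}. \tag{10}$$

As $F_p\le1\le F_0=H_0^a$, we also have $1/F_p\le1/\epsilon$ and $R_p\le H_0\le\epsilon^{-r}$.

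**Users and elements.** A random user consists of independent objects $h_1,\dots,h_p,\xi$. Here $h_i$ is a uniform $\ell_i$-subset of $[M]$, and $\xi$ is uniform in $\{0,\dots,2^p-1\}$. Set $h_0=\{1\}$ and $h_{p+1}=\{0\}$.

A *candidate* is a tuple $(i,v,v',j)$ with $0\le i\le p$, $v,v'\in[M]$ and $0\le j<2^i$. There are two exceptions to these ranges: $v=1$ at level $i=0$, and $v'\in\{0,1\}$ at level $i=p$. The candidate gives the user weight $H_i$ if

$$v\in h_i,\qquad v'\notin h_{i+1},\qquad \xi\equiv j\pmod{2^i},$$

and weight zero otherwise. Let $w(S)$ be the user's total weight from $S$, and let $\bar f(S)=\mathbb E[w(S)^a]$.

A *pointer input* $\pi$ consists of maps

$$\pi_0:\{1\}\to[M],\qquad \pi_1,\dots,\pi_{p-1}:[M]\to[M],\qquad \pi_p:[M]\to\{0,1\}.$$

Its path is $v_0=1$, $v_{i+1}=\pi_i(v_i)$, and its *answer* is $v_{p+1}$. Let $V_\pi$ consist of all candidates $(i,v,\pi_i(v),j)$. Let $Q\subseteq V_\pi$ consist of those with $v=v_i$, so $|Q|=2^{p+1}-1$. Let $Q^-$ be the part of $Q$ at levels $i<p$.

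The events $v_i\in h_i$, for $1\le i\le p$, are independent with probabilities $\gamma_i$. Therefore $F^*=\bar f(Q^-)$ does not depend on $\pi$. Put $L=\lfloor2^pR_p/8\rfloor\ge2^{p+1}$.

**Lemma 4.** *We have $F^*+F_p\le4F_0$. Moreover:*

- *if the answer is $1$, then $\bar f(Q)\ge F^*+F_p$;*
- *if the answer is $0$, then $\bar f(S)\le F^*+3F_p/8$ for every $S\subseteq V_\pi$ with $|S|\le L$.*

*Proof.* The *depth* of a user is the largest $d\le p$ such that $v_l\in h_l$ for all $l\le d$. The depth is at least $d$ with probability $\mu_d$.

A user of depth $d<p$ receives from $Q^-$ nothing at levels $l<d$, exactly $H_d$ at level $d$, and at most $H_l$ at each level $l>d$. Its total weight therefore lies in $[H_d,2H_d]$. A user of depth $p$ receives nothing from $Q^-$. Hence $F^*+F_p\le2\sum_{d=0}^pF_d\le4F_0$.

If the answer is $1$, every user of depth $p$ receives weight $1$ from $Q\setminus Q^-$. This adds at least $\mu_p=F_p$ to the value.

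If the answer is $0$, the elements of $Q\setminus Q^-$ have zero weight. Consider $e=(i,v,v',j)\in V_\pi\setminus Q$, so $i\ge1$ and $v\ne v_i$. We bound its gain over $Q^-$ in two cases.

**Case 1: users of depth $d<i$.** The probability that a user has depth $d$ and receives weight from $e$ is at most $2^{-i}\mu_d\gamma_i$. By concavity, the gain from such a user is at most $H_iH_d^{a-1}$. The terms $\mu_dH_d^{a-1}$ at least double as $d$ increases, because

$$\gamma_d(H_{d-1}/H_d)^{1-a}\ge2\gamma_dR_d\ge2.$$

These users therefore contribute at most

$$2^{-i}\cdot2\mu_iH_iH_{i-1}^{a-1}=2^{-i}\cdot2F_i(H_i/H_{i-1})^{1-a}\le2^{-i}F_i/R_i .$$

**Case 2: users of depth at least $i$.** Such a user receives weight from $e$ only if both $v$ and $v_i$ lie in $h_i$. By (9), this case has probability at most $2^{-i}\mu_i\cdot2/R_i$. The gain is at most $H_i^a$, so the contribution is at most $2\cdot2^{-i}F_i/R_i$.

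By (10), $\bar f(e|Q^-)\le3F_p/(2^pR_p)$. Submodularity now gives

$$\bar f(S)\le\bar f(Q^-)+L\cdot\frac{3F_p}{2^pR_p}\le F^*+\frac{3F_p}8.\qquad∎$$

**A finite set of users.** Sample

$$N=\big\lceil64(LH_0/F_p)^2L\ln(2^{p+2}M^2)\big\rceil=\epsilon^{-O(1)}\log M$$

independent users, and let $f$ be their revenue function. There are at most $(2^{p+1}M^2)^L$ sets of at most $L$ candidates, and each has $w(S)^a\in[0,LH_0]$. By Hoeffding's inequality and a union bound, some sample satisfies

$$|f(S)-N\bar f(S)|\le NF_p/8\quad\text{for all such sets }S. \tag{11}$$

Fix this sample. It does not depend on $\pi$. Set

$$T=N(F^*+7F_p/8).$$

Lemma 4 and (10) give $\epsilon T\le4\epsilon NF_0\le NF_p/4$.

To make every instance feasible, add $\lceil T\rceil$ filler elements, each giving weight $1$ to a new user of its own. The ground set is $V_\pi$ together with the fillers, and all costs are $1$. Since $T\le N/\epsilon$, the sizes are as stated in Theorem 2.

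If the answer is $1$, then $f(Q)\ge T$ by Lemma 4 and (11). So

$$\mathsf{opt}<2^{p+1}\quad\text{and}\quad\beta\,\mathsf{opt}<2^pR_p/8. \tag{12}$$

If the answer is $0$, we use $L<NF_p/8$. Every set $S$ of at most $L$ elements, fillers included, then has

$$f(S)\le N(F^*+F_p/2)+L<T-NF_p/4\le(1-\epsilon)T. \tag{13}$$

### 5.2 Reduction from Pointer Chasing

Let player $i$ hold $\pi_i$. In each of $p$ rounds, players $p,p-1,\dots,0$ write $s$ bits each on a blackboard, in that order. The next lemma is a standard kind of bound, going back to Nisan and Wigderson [10]. We include a proof for the form needed here.

**Lemma 5.** *For uniformly random $\pi$, a deterministic protocol determines the answer from the blackboard with probability at most $\frac12+p\sqrt{ps/(2M)}$.*

*Proof.* For $1\le i\le p$, let $\mathcal B_i$ consist of $v_0,\dots,v_{i-1}$ and the blackboard through player $i$'s message in round $i$. Let $\mathcal B_{p+1}$ consist of $v_0,\dots,v_p$ and the whole blackboard. Let $\delta_i$ be the expected total variation distance from uniform of the law of $v_i$ given $\mathcal B_i$. Then $\delta_1=0$.

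Each value of $\mathcal B_i$ specifies a product event, so the players' inputs are independent given $\mathcal B_i$. Passing to $\mathcal B_{i+1}$ reveals $v_i=\pi_{i-1}(v_{i-1})$ and some messages of players other than $i$. Hence it does not change the conditional law of $\pi_i$.

Let $t(\mathcal B_i,v)\in[0,1]$ be the distance from uniform of the law of $\pi_i(v)$ given $\mathcal B_i$. We obtain

$$\delta_{i+1}=\mathbb E\,t(\mathcal B_i,v_i)\le\delta_i+\frac1M\sum_{v}\mathbb E\,t(\mathcal B_i,v)\le\delta_i+\sqrt{\frac{I(\pi_i;\mathcal B_i)}{2M}} .$$

The last step uses Pinsker's inequality, Jensen's inequality and the independence of the entries of $\pi_i$.

Given the other players' inputs, which are independent of $\pi_i$, the variable $\mathcal B_i$ is determined by at most $p$ messages of player $i$. So $I(\pi_i;\mathcal B_i)\le ps$. Thus $\delta_{p+1}\le p\sqrt{ps/(2M)}$, and the success probability is at most $\frac12+\delta_{p+1}$. ∎

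*Proof of Theorem 2.* Stream the levels of $V_\pi$ in the order $p,\dots,0$, followed by the fillers. Player $i$ can generate level $i$, and player $0$ also generates the fillers. The players simulate an $s$-bit algorithm by writing its memory state on the blackboard.

They answer $1$ exactly when the algorithm returns a set of at most $L$ elements. By (12) and (13), they are correct with probability at least $2/3$ on every input. Fix the random bits so that this holds on average over $\pi$. Lemma 5 gives $p\sqrt{ps/(2M)}\ge1/6$, that is, $s\ge M/(18p^3)$. ∎

### 5.3 Consequences

**Corollary 1.** *For revenue functions, the ratio $O(\epsilon^{-1/(q^p-1)})$ is attainable for size $k$ in $p$ passes with $\tilde O(pk\epsilon^{-(1-a)})$ stored elements. If $k\ge2^{p+1}$ and*

$$1\le\beta\le\frac{\epsilon^{-1/(q^p-1)}}{16\cdot32^r},$$

*then ratio $\beta$ requires $\Omega(n/(2^pp^3))$ bits for all $n$ large enough in terms of $p$ and $\epsilon$.*

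*Proof.* Use Theorem 1 with $M=\lceil\epsilon^{-(1-a)}\rceil$. Use Theorem 2 and (1) with $M=\lfloor n/2^{p+2}\rfloor$, padding the instance with elements of zero weight. ∎

**Corollary 2.** *Fix $D\ge1$, $\delta\in(0,1)$ and $\beta\ge1$. Consider revenue instances with at most $n^D$ users whose weights and costs are integers at most $n^D$. Hidden constants may also depend on $D,\delta,\beta$.*

1. *If $|O|\le k$, a set with $f(S)\ge T$ and $c(S)=O(\mathsf{opt})$ can be found*
   - *in $\log_b\log n+O(1)$ passes with $k\,\mathrm{polylog}\,n$ stored elements, or*
   - *in $\log_q\log n+O(1)$ passes with $kn^\delta\,\mathrm{polylog}\,n$ stored elements.*
2. *There is $\zeta>0$ such that, even for $k$ a suitable power of $\log n$, every $(\beta,1-n^{-\zeta})$-algorithm for size $k$ needs*
   - *$(1-o(1))\log_b\log n$ passes if it uses $\mathrm{polylog}\,n$ bits, and*
   - *$\log_q\log n-O(1)$ passes if it uses $n^{1-\delta}$ bits.*

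*Proof.* **Part 1.** Every user's weight is an integer at most $n^{D+1}$. So every positive marginal gain is at least $a/n^{D+1}$, and $T\le n^{2D+1}$. Take $\epsilon=an^{-3D-2}/2$. The first alternative of Lemma 3 then forces $f(O|O\cap P_p)=0$. Under either alternative, the pool contains a set of value at least $T$ and modified cost at most $m+2$. We may therefore replace $(1-\epsilon)T$ by $T$ in step 3, with the same cost bound.

It remains to ensure $\rho\le2$. For $M=2$, (1) shows that $p=\log_b\log n+O(1)$ suffices. For $M=\lceil n^\delta\rceil$, the iterates of $\Phi$ starting at $2$ reach $M$ within $\lceil\log_q\log_2M\rceil$ steps. Since $\Phi(x)\ge x^b$, they exceed $2/\epsilon$ after $O(1)$ more steps, which gives $\rho\le2$.

**Part 2.** We may assume $p\le\log_b\log n$, so $2^{p+1}$ is polylogarithmic in $n$. For an algorithm with $s\le n^{1-\delta}$ bits, take $M=18p^3(s+1)$ and $\epsilon=n^{-\zeta}$.

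Suppose that the hypothesis of Theorem 2 holds. Then (10) gives $2^p\le1/\epsilon$. For small enough $\zeta$ and large $n$, the hard instances have at most $n$ elements, at most $n$ users and weights at most $n$. After padding, they contradict $s<M/(18p^3)$.

So the hypothesis fails, and $\rho=O(1)$. The first inequality in (1) gives $q^p=\Omega(\log n)$. If $s$ is polylogarithmic, so is $M$, and the last inequality in (1) gives $b^p=\Omega(\log n/\log\log n)$. ∎

## 6 Conclusion

For Revenue Threshold with exponents in $[a,1]$, the best $p$-pass cost ratio in sublinear memory is $\Theta(\epsilon^{-1/(q^p-1)})$. On polynomially bounded integer instances with a known size bound $k$, the $(1/\epsilon,1-\epsilon)$ guarantee of [12] improves to a constant ratio with an exactly feasible solution. This takes $O(\log\log n)$ passes and $k\,\mathrm{polylog}\,n$ stored elements, and the number of passes is optimal for such memory. For square roots and polylogarithmic $k$, the leading term of the pass complexity is $\log_2\log n$ with polylogarithmic memory and $\log_3\log n$ with memory $n^\delta$, for any fixed $\delta\in(0,1)$.

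Three questions remain open: the correct dependence of the constants on $a$, the correct dependence of the memory on $k$, and whether the lower bound extends to adjacency-list streams of undirected networks.
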